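# Smoothness is not Enough (for `max` Retrieval)

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention heads built on `softmax` disperse as their input grows, and this is the usual explanation for why Transformers fail to retrieve the largest of many items. With $p$ bits of precision, however, dispersion forces an error only at about $2^p$ items, and only on specially chosen inputs. We show that how far this can be improved depends on the *feedforward* layers. If they are real-analytic, as with GeLU or SwiGLU, a fixed Transformer of any depth falls to *chance* on *random* instances of `max` retrieval once $n\gg p^2$. Its advantage over guessing is at most $p/\sqrt n$ up to logarithmic factors, and we construct models that attain this rate. Logarithmic temperature scaling does not change the exponent. For analytic set Transformers, even exact arithmetic gains only a polylogarithmic factor over a vote that ignores the priorities. In contrast, a fixed ReLU Transformer with perfectly uniform attention can be 99% accurate at every size, using $2\log_2n+O(1)$ bits.

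## 1. Motivation

Few operations are more basic to reasoning than selecting the best of several candidates. Veličković et al. (2025) isolate this operation in their **`max` retrieval** task. Each of $n$ items has a *priority* $\rho_i\sim\mathcal U(0,1)$ and a *class* $\kappa_i\sim\mathcal U\{1,\dots,C\}$, all independent. The target is
$$\kappa^*=\kappa_{\arg\max_i\rho_i}.$$
For $C=10$, their GeLU model with one attention head is 98.6% accurate on 16 items and 12.4% accurate on 16,384.

They explain this by *dispersion*: in a Transformer with continuous feedforward layers and a finite vocabulary, every global attention coefficient is $\Theta(1/n)$ (their Theorem 2.2). When this falls below the machine epsilon $2^{-p}$, one large item among identical small ones becomes invisible (their Corollary B.1).

The experiment suggests much more than this argument proves. The argument needs rounding, an adversarial input and exponentially many items, and it yields a single error. Must accuracy on random inputs fall all the way to chance? How soon? Could depth, precision or temperature prevent it?

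**Key Theoretical Results.** Call the accuracy minus $1/C$ the *advantage*. The *plurality vote*, which outputs the most frequent class, has advantage $\Theta(1/\sqrt n)$.

1. Every fixed Transformer with analytic feedforward layers has $p$-bit advantage $O(u\log^2(e/u))$, where $u=\Theta(p/\sqrt n)\le1$ (Theorem 2.4). Failure thus occurs at size $O(p^2)$, rather than $2^{O(p)}$.
2. Every fixed analytic set Transformer has advantage $O(\log^4n/\sqrt n)$ in exact arithmetic (Theorem 2.6). This includes the model in the experiment above.
3. Under the hypothesis of Theorem 2.4, the size $p^2$ is optimal, and the bound on the advantage is optimal up to its logarithm (Theorem 3.1).
4. If the feedforward layers are only assumed continuous, the exponential size cannot be improved (Theorem 3.2). Dispersion alone therefore does not force a loss of accuracy in exact arithmetic.

**Background.** Hahn (2020) proved that one token moves the output of an unmasked Transformer by $O(1/n)$. Barbero et al. (2024) and Pasten et al. (2025) proved collapse and continuity results for decoders. A bound of order $1/n$ on a token's influence leaves open that $O(\log n)$ bits suffice.

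Multiplying attention logits by $\log n$ counteracts dispersion (Chiang & Cholak, 2022; Nakanishi, 2025), but closely spaced scores need more. For one head with random keys on $\mathbb S^{d-1}$, Bruno et al. (2026) locate the critical inverse temperature at $n^{2/(d-1)}$. Mohsenvand (2026) separates dispersion from poor resolution experimentally, on `max` retrieval itself. Hsu & Xu (2026) lower-bound the dimension or precision of one head that must serve both `min` and `max`. These results do not limit what a deep network can recover by combining many blunt heads. Dooley et al. (2026) do treat deep Transformers in exact arithmetic, bounding the number of decision regions along a coordinate line by $2^{O(n^4)}$. For our task, a bound of $o(\sqrt n)$ along a suitable curve is needed.

The idea of counting sign changes along a random rotation comes from Kane (2011), who used it for polynomials of Gaussian variables. Our main new ingredients are an inequality converting this count into retrieval accuracy (Lemma 2.2), and a lower bound on the size of the logits that removes the precision assumption (Lemma A.3).

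**Primer on Analytic Transformers.** There is one token per item, with initial state $(\rho_i,\mathrm{onehot}(\kappa_i),\boldsymbol\pi_i)$, and one query token. The positional vectors $\boldsymbol\pi_i$ and the query's initial state lie in a fixed bounded set. They may depend arbitrarily on $i$ and $n$.

The model applies a fixed sequence of layers. A *feedforward layer* applies one fixed map to every state $\mathbf h_i$. Each of the $L$ *attention layers* appends to $\mathbf h_i$ the outputs of a fixed number of heads,
$$\mathbf y_i=\frac{\sum_j\mu_{ij}\exp(\beta_ie_{ij})\,\mathbf h_j}{\sum_j\mu_{ij}\exp(\beta_ie_{ij})},\qquad e_{ij}=\mathbf h_i^\top\mathbf A_{ij}\mathbf h_j .$$
The matrices $\mathbf A_{ij}$ are uniformly bounded, which covers rotary encodings. The probability vectors $\mu_i$ encode masks and additive biases. The inverse temperatures satisfy $0\le\beta_i\le\beta$, where $\beta\ge1$ is constant unless we say that it grows with $n$. None of these depends on the input. The query's final state is the vector of class logits $F(\rho,\kappa)\in\mathbb R^C$.

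The model is **analytic** if its feedforward maps are real-analytic. This covers residual connections, GeLU, SiLU, tanh, gating, and layer normalisation with a positive stabiliser. It is a **set Transformer** if it has no positional vectors, the query state, $\mathbf A_{ij}$ and $\beta_i$ do not depend on $i,j,n$, and each head uses the uniform $\mu$ either on the items or on all tokens.

For $p\ge1$, the **$p$-bit accuracy** is the accuracy of $\arg\max_c(F_c+2^{-p}U_c)$, with independent $U_c\sim\mathcal U(0,1)$. Only the readout is blurred, and all internal arithmetic is exact. This accuracy is at least the probability that the correct logit leads by $2^{-p}$, so our bounds are also margin bounds. Throughout, $n\ge2$, and implied constants may depend on $C\ge2$.

## 2. Bluntness in Analytic Transformers

We will move all priorities smoothly while preserving their distribution. An accurate predictor must change its answer about $\sqrt n$ times along this motion, whereas an analytic one changes it $O(p)$ times.

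Let $\Omega_r=\{z\in\mathbb C:\mathrm{dist}(z,[0,1])<r\}$. For $0<r\le1\le B$, call $F$ **$(r,B)$-tame** if every $F_c(\cdot,\kappa)$ extends holomorphically to $\Omega_r^n$ with modulus at most $B$. The compactness argument behind dispersion extends to complex inputs:

**Lemma 2.1** (Analytic Transformers are tame). *Every analytic Transformer is $(r,B)$-tame with $r=r_0\beta^{-L}$, where $r_0$ and $B$ do not depend on $n$ or $\beta$. For constant $\beta$, the extension remains holomorphic and bounded if each $\mu_i$ also ranges over complex vectors within $\ell_1$-distance $r$ of the probability simplex.*

*Proof.* On real inputs, the states at each depth lie in a fixed ball, because feedforward maps are continuous and heads take convex combinations. Each feedforward map has a holomorphic, Lipschitz extension to a complex neighbourhood of its ball.

Compare a complex input with a nearest real one, and let $\Delta\ge r$ bound the distance between corresponding states. A feedforward layer multiplies $\Delta$ by $O(1)$. In a head, each exponent moves by $O(\beta\Delta)$. Divide the numerator and denominator by the denominator at the real input. The weights become $\alpha_{ij}+\zeta_{ij}$, where $\alpha_i$ is the real attention vector and $\sum_j|\zeta_{ij}|=O(\beta\Delta)$, provided $\beta\Delta$ is small. For constant $\beta$ the real exponentials are bounded above and below, so moving $\mu_i$ adds only $O(r)$ to this sum.

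The new denominator is therefore within $1/2$ of $1$, and $\mathbf y_i$ moves by $O(\beta\Delta)$. By induction $\Delta=O(\beta^Lr)$ throughout, and a small enough $r_0$ meets every smallness requirement. ∎

We now define the motion. Draw $\mathbf x_1,\dots,\mathbf x_n$ independently and uniformly from the unit sphere in $\mathbb R^3$, and set
$$\rho_i(t)=\tfrac12\big(1+\langle\mathbf x_i,(\cos t,\sin t,0)\rangle\big),\qquad d_i(t)=1-\rho_i(t).$$
This process is stationary. By Archimedes' theorem, $\rho(t)$ is uniform on $[0,1]^n$ for every $t$. Given $\rho(t)$, each $\mathbf x_i$ is uniform on a circle of latitude. Hence the velocities $d_i'$ are conditionally independent and symmetric, and
$$|d_i'|\le\sqrt{\rho_id_i},\qquad\mathbb E[(d_i')^2\mid\rho]=\tfrac12\rho_id_i,\qquad d_i''=\tfrac12(1-2d_i).\tag{1}$$

Let $n_c$ be the number of items of class $c$, and let $n_{\max}=\max_cn_c$. For random classes,
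$$\mathbb E\,\frac{n_{\max}}n\le\frac1C+\Big(\sum_c\mathrm{Var}\,\frac{n_c}n\Big)^{1/2}\le\frac1C+\frac1{\sqrt n}.\tag{2}$$

**Lemma 2.2** (Accurate predictors must switch often). *Fix any classes $\kappa$ and a measurable predictor $f:[0,1]^n\to\{1,\dots,C\}$. Suppose $[0,2\pi]$ can be cut into a random number of intervals, of mean at most $R$, such that $f(\rho(t))$ is constant inside each. Then, for every integer $1\le k\le n$,*
$$\mathbb P(f=\kappa^*)\le\frac{n_{\max}}n+7\sqrt{\frac kn}+\frac{15R}{\sqrt n}\log^2\frac{en}k .$$

*Proof.* We construct a process that stays small, but whose drift measures accuracy. Let $m=\min_id_i$, and define
$$X_c=2m\sum_{i:\kappa_i=c}\rho_i^{k-1}\frac{d_i'}{d_i},\qquad W_c=\sum_{i:\kappa_i=c}k\rho_i^{k-1}.$$
Almost surely no $d_i(t)$ ever vanishes, so $X_c$ is Lipschitz in $t$. Almost everywhere,
$$X_c'=\sum_{i:\kappa_i=c}2\rho_i^{k-1}\left[\frac{m'd_i'}{d_i}+m\left(\frac{d_i''}{d_i}-\frac{(d_i')^2}{d_i^2}-(k-1)\frac{(d_i')^2}{\rho_id_i}\right)\right].\tag{3}$$
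Write $X_f,X_f',W_f$ for these quantities at $c=f(\rho)$.

*The drift measures accuracy.* Condition on $\rho$ and use (1). The product $m'd_i'$ has mean zero unless $i$ is the top item. The round bracket has mean $-k/2$. Therefore
$$\mathbb E[X_c'\mid\rho]=(1-m)^k\,\mathbb 1[\kappa^*=c]-mW_c .$$
We have $\mathbb Em\le1/n$, $\mathbb Em^2\le2/n^2$, $\mathbb EW_c=n_c$ and $\mathrm{Var}\,W_c\le kn_c$. Cauchy–Schwarz gives $\mathbb E[mW_f]\le n_{\max}/n+\sqrt{2k/n}$. Since $(1-m)^k\ge1-km$,
$$\mathbb P(f=\kappa^*)\le\frac{n_{\max}}n+\frac kn+\sqrt{\frac{2k}n}+\mathbb EX_f'.\tag{4}$$

*The process is small.* Put $y=3\log(en/k)$, $h=y/n$ and $\Lambda=5y^2/\sqrt n$. The variables $\eta_i=\rho_i^k\min(1,h/d_i)$ are independent and lie in $[0,1]$, with
$$\mathbb E\eta_i\le h+h\int_h^\infty\frac{e^{-kx}}x\,dx\le h\Big(2+\log\frac nk\Big)\le\frac{y^2}n .$$
Using $\mathbb Ee^{\eta_i}\le1+(e-1)\mathbb E\eta_i$, we get $\mathbb P(\sum_i\eta_i>3y^2)\le e^{-y^2}\le e^{-y}$. Also $\mathbb P(m>h)\le e^{-y}$.

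Condition on a $\rho$ outside these two events. This fixes $f$, and $X_f$ is then a sum of independent, centred, bounded terms. By (1), the squares of their bounds sum to at most
$$4\sum_i\rho_i^k\frac{m^2}{d_i}\le4h\sum_i\eta_i\le\frac{12y^3}n .$$
Hoeffding's inequality bounds the conditional probability of $|X_f|\ge\Lambda$ by $2e^{-y}$. Altogether, $\mathbb P(|X_f|\ge\Lambda)\le4e^{-y}$.

*Large values contribute little.* By (1), (3) and $m\le d_i$, we have $|X_f'|\le\sum_i(5+2kd_i)\rho_i^{k-1}$. These summands are independent, lie in $[0,7]$, and have mean at most $7/k$. Their sum has $L^2$ norm at most $10n/k$, so
$$\mathbb E\big[|X_f'|\,\mathbb 1[|X_f|\ge\Lambda]\big]\le\frac{10n}k\cdot2e^{-y/2}\le4.5\sqrt{\frac kn}.\tag{5}$$

*Small values telescope.* The function $X_c'\,\mathbb 1[|X_c|<\Lambda]$ is almost everywhere the derivative of $X_c$ clipped to $[-\Lambda,\Lambda]$. Its integral over any interval is thus at most $2\Lambda$. Summing over the intervals on which $f$ is constant, and using stationarity,
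$$\mathbb E\big[X_f'\,\mathbb 1[|X_f|<\Lambda]\big]\le\frac{2\Lambda R}{2\pi}.\tag{6}$$
Substituting (5) and (6) into (4) completes the proof. ∎

**Lemma 2.3** (Tame functions rarely change sign). *Let $G$ be holomorphic on $\Omega_r^n$, with $r\le1$ and $|G|\le M$. The expected number of zeros of $G(\rho(t))$ in $[0,2\pi]$ is at most*
$$\frac8r\,\mathbb E\log_2\frac M{|G(\rho)|}.$$

*Proof.* For $|\mathrm{Im}\,t|\le1$ we have $|\rho_i'(t)|\le\frac12\cosh1<1$. So $G(\rho(t))$ is holomorphic and bounded by $M$ on the closed disc of radius $r$ about any real $t_0$. By Jensen's formula, it has at most $\log_2(M/|G(\rho(t_0))|)$ zeros within $r/2$ of $t_0$. Cover $[0,2\pi]$ by at most $8/r$ such intervals, and recall that each $\rho(t_0)$ is uniform. ∎

**Theorem 2.4** (Analytic Transformers need $\sqrt n$ bits). *Let $F$ be $(r,B)$-tame, and suppose*
$$u:=\frac{p+\log_2B}{r\sqrt n}\le1 .$$
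*Then its $p$-bit advantage is $O\big(u\log^2(e/u)\big)$. In particular, an analytic Transformer needs $p=\Omega(\sqrt n/\beta^L)$ bits to keep any constant positive advantage.*

That is, at a fixed temperature, accuracy tends to chance whenever $n/p^2\to\infty$.

*Proof.* Fix $\kappa$. Given $U$, the prediction can change only at a zero of one of the functions
$$G_{cc'}=F_c-F_{c'}+2^{-p}(U_c-U_{c'}),\qquad c<c'.$$
These are bounded by $4B$ on $\Omega_r^n$. Given $\rho$, the variable $2^pG_{cc'}$ has density at most $1$, so
$$\mathbb E\log_2\frac1{|G_{cc'}|}\le p+\int_{-1}^1\log_2\frac1{|x|}\,dx\le p+3 .$$
By Lemma 2.3, the hypothesis of Lemma 2.2 holds with a bound $R(U)$ of mean at most $1+4C^2(p+5+\log_2B)/r=O(u\sqrt n)$.

Take $k=\lceil u^2n\rceil$, noting that $1\le u^2n\le n$. Average the conclusion of Lemma 2.2 over $U$ and $\kappa$, using (2). The last assertion follows from Lemma 2.1. ∎

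**Remark 2.5** (Temperature scaling does not change the exponent). If $\beta=n^{o(1)}$, as with $\log n$ scaling, then $n^{1/2-o(1)}$ bits are still required.

The same holds if $\beta_i$ is a fixed polynomial in the entropy $H$ of the unscaled head. In the proof of Lemma 2.1, that head's normalised complex weights are $\alpha_{ij}e^{z_j}$ with $z_j=O(\Delta)$. So $H$ moves by $O(\Delta(1+H))$, and $H\le\log(n+1)$. Each layer then multiplies $\Delta$ by $\mathrm{polylog}\,n$, which gives $r=1/\mathrm{polylog}\,n$.

The clipped quartic rule of Veličković et al. returns $\beta_i=1$ whenever $H\ge6$. Global heads have $H\ge\log n-O(1)$, so for large $n$ this rule leaves a set Transformer unchanged.

For set Transformers, the precision assumption can be dropped altogether (see Appendix A for the proof):

**Theorem 2.6** (Exact arithmetic does not help). *Fix an analytic set Transformer, and predict $\arg\max_cF_c$ exactly, breaking ties in a fixed order. Its advantage is $O(\log^4n/\sqrt n)$, with a constant depending on the model.*

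The plurality vote is itself such a model, so the power of $n$ is optimal. The theorem applies to the GeLU model of Veličković et al. for each value of its irrelevant query input. Whatever weights that model learns, its accuracy converges to $1/C$ or below, with or without their adaptive temperature.

## 3. Retrieval Without Sharp Attention

Is $\sqrt n$ the true cost, and is analyticity really responsible for it? Both answers are yes. Our constructions are *weighted votes*: each item votes for its class with a weight that grows steeply with its priority, and a uniform head counts the votes.

**Theorem 3.1** ($\sqrt n$ bits suffice). *For every $\varepsilon>0$ there is a constant $K$ such that the following hold.*

*(a) For every $p$, some $(1,1)$-tame analytic set Transformer with one uniform head has $p$-bit accuracy at least $1-\varepsilon$ at all sizes $n\le(p/K)^2$.*

*(b) If $K\log_2n\le p\le\sqrt n$, a model of the same kind has $p$-bit advantage $\Omega(p/\sqrt n)$.*

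*(c) One fixed analytic Transformer with $L=2$, given bounded positional vectors depending on $n$ and $\varepsilon$, has $O_\varepsilon(\sqrt n\log n)$-bit accuracy at least $1-\varepsilon$ for all large $n$.*

In (a) and (b), the feedforward map depends on $p$, but $r$ and $B$ do not. These parts therefore match Theorem 2.4. Part (c) comes within a logarithm with all weights fixed. It also shows that Theorem 2.6 cannot extend to arbitrary positional vectors.

**Theorem 3.2** (With ReLU, logarithmically many bits suffice). *For every $\varepsilon>0$, there is a fixed set Transformer with ReLU feedforward layers and two uniform heads whose $(2\log_2n+O_\varepsilon(1))$-bit accuracy is at least $1-\varepsilon$ at every size $n$.*

That is, a completely dispersed model can remain accurate up to $2^{p/2-O(1)}$ items. Both theorems are proved in Appendix B.

## 4. Conclusions

On random instances of `max` retrieval, $p$ bits carry a tame model to $\Theta(p^2)$ items, and a ReLU model to exponentially many. The heads can be equally dispersed in the two cases. Conversely, Theorem 2.4 applies to local windows and to $\log n$ scaling, where heads need not disperse at all. Sharp coefficients and sharp retrieval are thus separate properties.

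The results are asymptotic. The constant $r_0$ can be very small for a deep network, and we make no numerical prediction for a trained model. The hypotheses also indicate how the lower bound may be avoided:

- **Non-analytic operations.** ReLU, sparse attention, hard comparisons and deliberate use of internal rounding all fall outside Lemma 2.1.
- **Polynomially growing gain.** Weights or inverse temperatures that grow as a power of $n$ can make $r$ small enough. We do not claim that the factor $\beta^L$ is optimal.
- **Discrete encodings.** An arbitrary embedding table for tokenised priorities need not vary analytically with the numbers it represents.

## A. Proof of Theorem 2.6

In Theorem 2.4, the readout noise served only to keep logit differences away from zero. We now show that a fixed set Transformer does this by itself. We start from a standard fact of complex analysis.

**Lemma A.1** (Small values occur only near zeros). *Let $g$ be holomorphic on $\Omega_r$, with $|g|\le1$ and $\max_{[0,1]}|g|\ge e^{-a}$ for some $a\ge1$. Then there are $O(a)$ points $z_l\in\mathbb C$ such that*
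$$|g(s)|\ge e^{-O(a)}\prod_l|s-z_l|\qquad\text{for all }s\in[0,1].$$
*The constants depend only on $r$.*

*Proof.* Map $\Omega_r$ conformally onto the unit disc by $\psi$. Choose $r_1<r_2<1$ with $|\psi|\le r_1$ on $[0,1]$. Write $g\circ\psi^{-1}=b\,g_0$, where $b$ is the Blaschke product of the zeros $\psi(z_l)$ in $|z|\le r_2$. Then $|g_0|\le1$.

On $|z|\le r_1$, each factor of $b$ has modulus at most a constant below $1$. So there are $O(a)$ factors. The function $-\log|g_0|$ is nonnegative and harmonic on $|z|<r_2$, and it is at most $a$ somewhere in $|z|\le r_1$. By Harnack's inequality it is $O(a)$ throughout $|z|\le r_1$. Finally, the $l$-th factor of $b$ at $\psi(s)$ has modulus at least $\frac12|\psi(s)-\psi(z_l)|=\Omega(|s-z_l|)$. ∎

We pass to $n$ variables along rays, as Brudnyi & Ganzburg (1973) do for polynomials.

**Lemma A.2** (One large value suffices). *Let $G$ be holomorphic on $\Omega_r^n$, with $|G|\le1$. If $|G(\rho^0)|\ge e^{-a}$ for some $\rho^0\in[0,1]^n$ and $a\ge1$, then $\mathbb E\log(1/|G(\rho)|)=O_r(a\log n)$.*

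*Proof.* Write $\rho=\rho^0+S(Y-\rho^0)$, where $Y$ is the point at which the ray from $\rho^0$ through $\rho$ leaves the cube. Given $Y$, the variable $S$ has density $ns^{n-1}\le n$ on $[0,1]$. So for every $z\in\mathbb C$ we have $\mathbb P(|S-z|<x\mid Y)\le2nx$, and hence
$$\mathbb E\big[\log(1/|S-z|)\mid Y\big]\le1+\log 2n .$$
Since $\|Y-\rho^0\|_\infty\le1$, Lemma A.1 applies to $g(s)=G(\rho^0+s(Y-\rho^0))$. Take logarithms and expectations. ∎

**Lemma A.3** (Most class counts admit a large value). *Let $G=F_c-F_{c'}$ for a fixed analytic set Transformer, and suppose $G$ is nonzero on some input of some size. There is a constant $K$ such that, with probability $1-O(n^{-1/2})$ over $\kappa$,*
$$\max_\rho|G(\rho,\kappa)|\ge n^{-K}.$$

*Proof.* Constants may depend on the model, and we take $n$ large.

*Inputs as measures.* Let $\nu$ be a finitely supported probability measure on items. Run the model on the query and one token per atom of $\nu$. Use $\mu=\nu$ in heads over the items, and $\mu=(1-\tau)\nu+\tau\delta_{\rm query}$ in heads over all tokens. Call the resulting logit difference $\Phi(\nu,\tau)$. Equal items have equal states, so an input of size $n$ with empirical measure $\nu$ has $G=\Phi(\nu,\frac1{n+1})$.

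By Lemma 2.1, there are $r$ and $M$ such that, for all $\nu,\nu'$, the function
$$(s,\tau)\mapsto\Phi\big((1-s)\nu+s\nu',\tau\big)$$
is holomorphic on $\Omega_r^2$ and bounded by $M$.

Let $\ell$ be the least order of vanishing of $\Phi(\nu,\cdot)$ at $\tau=0$, over all empirical measures $\nu$. It is finite by hypothesis. Put $\Psi=\Phi/\tau^\ell$.

On a segment between empirical measures, the Taylor coefficients of $\Phi$ in $\tau$ of order below $\ell$ vanish at every rational $s\in[0,1]$, and hence identically. So along every such segment, $\Psi$ is holomorphic on $\Omega_r\times\{|\tau|<r\}$ and bounded by $Mr^{-\ell}$. Cauchy's estimates give it a uniform Lipschitz constant on $[0,1]\times[0,r/2]$.

Choose a multiset $\mathcal A$ of items whose empirical measure satisfies $c_0:=|\Psi(\nu_{\mathcal A},0)|>0$. By repeating it, we may assume that its size $b$ is divisible by $C$. Let $\mathcal B$ consist of $b/C$ items of each class, all of priority $0$. Write $\mathrm{cnt}$ for the vector of class counts, and let $v=\mathrm{cnt}(\mathcal A)-\mathrm{cnt}(\mathcal B)$.

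*Few counts on each line are bad.* Call a count vector $N$ with sum $n$ *central* if $|N_c-n/C|\le n^{2/3}$ for all $c$. Call it *bad* if $|G|<n^{-K}$ on all inputs with those counts.

For central $N$, put $J=\lfloor C\min_cN_c/b\rfloor$. Let $\mathcal R$ consist of priority-$0$ items with counts $N-J\,\mathrm{cnt}(\mathcal B)$, so that $|\mathcal R|=O(n^{2/3})$. For $0\le j\le J$, consider the multiset union
$$\mathcal X_j=\mathcal R+j\mathcal A+(J-j)\mathcal B .$$
It has counts $N+jv$, and its empirical measure is affine in $s=j/J$. Let $g(s)$ be the value of $\Psi$ along this segment at $\tau=\frac1{n+1}$.

The empirical measure of $\mathcal X_J$ mixes $\nu_{\mathcal A}$ with an $O(n^{-1/3})$ fraction of another empirical measure. The Lipschitz bound therefore gives $|g(1)|\ge c_0/2$. If $v=0$, this already shows that $N$ is not bad when $K>\ell$.

If $v\ne0$, apply Lemma A.1 to a constant multiple of $g$, with $a=O(1)$. Each $z_l$ lies at distance less than $\frac1{2J}$ from at most one point $j/J$. So for all but $O(1)$ values of $j$,
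$$|G(\mathcal X_j)|\ge(n+1)^{-\ell}\,(2J)^{-O(1)}\ge n^{-K},$$
provided $K$ is large enough. Now take $N$ to be the first central vector on a line $N+\mathbb Zv$. All its central vectors have $0\le j\le2n^{2/3}\le J$. Hence each such line contains $O(1)$ bad central vectors.

*Random counts avoid them.* By Hoeffding's inequality, the counts are central except with probability $e^{-\Omega(n^{1/3})}$. This settles the case $v=0$.

For $v\neq0$, split the classes into blocks of length $b$ and a remainder. Call a block *special* if its counts equal $\mathrm{cnt}(\mathcal A)$ or $\mathrm{cnt}(\mathcal B)$. Except with probability $e^{-\Omega(n)}$, there are $\Omega(n)$ special blocks. Condition on which blocks are special and on all classes outside them. The count vector is then $N^0+Zv$, where $N^0$ is fixed and $Z$ is binomial, with $\Omega(n)$ trials and a fixed success probability in $(0,1)$. Each value of $Z$ has probability $O(n^{-1/2})$, and only $O(1)$ values give bad central vectors. ∎

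*Proof of Theorem 2.6.* Discard the differences $F_c-F_{c'}$ that vanish on all inputs. The prediction can change only at a zero of a remaining one.

For all but an $O(n^{-1/2})$ fraction of class vectors, the conclusion of Lemma A.3 holds for every remaining difference. After rescaling, Lemma A.2 applies to each of them with $a=O(\log n)$. Lemma 2.3 then gives $R=O(\log^2n)$. Apply Lemma 2.2 with $k=1$, and average over $\kappa$ using (2). ∎

## B. Proofs of Theorems 3.1 and 3.2

As before, $d_i=1-\rho_i$ and $m=\min_id_i$. Let $i^*$ be the top item.

**Lemma B.1** (Steep weights let the top item win). *Let $q\ge2$. With probability at least $1-16/(q-1)$, for all $0<h\le1/n$,*
$$\sum_{i\ne i^*}\Big(\frac{h+m}{h+d_i}\Big)^q\le\frac18 .$$

*Proof.* The sum increases with $h$, so take $h=1/n$. Given $m$, the other $d_i$ are uniform on $[m,1]$. The conditional mean of the sum is therefore at most
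$$\frac{(n-1)(h+m)}{(1-m)(q-1)}.$$
Integrating against the density $n(1-m)^{n-1}$ gives $2/(q-1)$. Markov's inequality finishes the proof. ∎

On this event, suppose the weights are within a factor $2$ of a fixed multiple of $(h+d_i)^{-q}$. Then the other items together have at most half the top item's weight, so its class wins by at least that half.

Such weights have low degree, by the classical Chebyshev approximation of $1/x$.

**Lemma B.2** (Degree $D$ resolves scale $D^{-2}$). *For integers $q\ge2$ and $D\ge1$, there is a polynomial $w$ of degree $P=O_q(D)$ that decreases on $[0,1]$ and satisfies*
$$\tfrac12\le w(x)(1+D^2x)^q\le2\quad\text{on }[0,1],\qquad|w|\le2\cdot8^P\quad\text{on }\Omega_1 .$$

*Proof.* Choose an integer $s$ with $(1\pm3^{-s})^{q+1}\in[\frac12,2]$. With $T_j$ the Chebyshev polynomials, put
$$Q(x)=\frac{1-T_{sD}(1-2x)/T_{sD}(1+2D^{-2})}{1+D^2x}.$$
The numerator vanishes at $x=-D^{-2}$, so $Q$ is a polynomial. Since $T_D(1+2D^{-2})\ge3$, we have $T_{sD}(1+2D^{-2})\ge T_s(3)\ge3^s$. The numerator is thus within $3^{-s}$ of $1$ on $[0,1]$. Now set
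$$w(x)=(1+D^2)^{-q}+qD^2\int_x^1Q(z)^{q+1}\,dz .$$
Monotonicity and the two-sided estimate follow by integration. Bernstein's growth inequality gives $|w(z)|\le2\big(|\zeta|+\sqrt{|\zeta|^2+1}\big)^P$ for $\zeta=2z-1$, and $|\zeta|<3$ on $\Omega_1$. ∎

*Proof of Theorem 3.1.* For (a) and (b), put $\lambda=\frac12\,8^{-P}$ and use
$$F_c=\frac\lambda n\,S_c,\qquad S_c=\sum_{i:\kappa_i=c}w(d_i).$$
This is one uniform head after a polynomial feedforward map, and it is $(1,1)$-tame. Gated GeLU layers compute polynomials exactly, because $\mathrm{GeLU}(x)-\mathrm{GeLU}(-x)=x$.

**(a)** Take $q\ge1+16/\varepsilon$ and $D=\lceil p/K\rceil\ge\sqrt n$. Apply Lemma B.1 with $h=D^{-2}$. With probability at least $1-\varepsilon$, the correct logit leads by at least
$$\frac{\lambda\,w(m)}{2n}\ge\frac{\lambda(1+D^2)^{-q}}{4D^2}=2^{-O_q(D)}.$$
This exceeds $2^{-p}$ when $K$ is large.

**(b)** Take $q=2$ and $D=\lfloor p/K\rfloor$, so that $1\le D\le\sqrt n$. Condition on the priorities and let $\mathbf w=(w(d_i))_i$. Let $\gamma_i$ be the probability that the predicted class is $\kappa_i$, minus $1/C$. We must bound $\gamma_{i^*}$ from below.

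If item $i$'s class wins, that class still wins after $\kappa_i$ and $\kappa_{i^*}$ are exchanged, because $w_{i^*}\ge w_i$. Hence $\gamma_{i^*}\ge\gamma_i$ for every $i$, and
$$\|\mathbf w\|_1\gamma_{i^*}\ge\sum_iw_i\gamma_i\ge\mathbb E\max_cS_c-\frac{\|\mathbf w\|_1}C-\frac{n2^{-p}}\lambda .$$
The maximum of the $S_c$ exceeds their average by at least $|S_1-S_2|/C$. Here $S_1-S_2$ is a sum of the $w_i$ with random signs, each retained with probability $2/C$. Jensen's and Khintchine's inequalities give $\mathbb E|S_1-S_2|\ge\|\mathbf w\|_2/C$.

Since $\|\mathbf w\|_2\ge\frac12(1+D^2)^{-2}$ and $\log_2n\le p/K$, a large $K$ makes $n2^{-p}/\lambda\le\|\mathbf w\|_2/(2C^2)$. So, for all priorities,
$$\gamma_{i^*}\ge\frac{\|\mathbf w\|_2}{2C^2\|\mathbf w\|_1}.$$
The same calculation with equal weights and no noise shows that the plurality vote has advantage $\Omega(1/\sqrt n)$.

Let $N=n/D^2\ge1$. Then $\mathbb E\|\mathbf w\|_1\le2N$, so $\|\mathbf w\|_1\le8N$ with probability at least $3/4$. A binomial variable reaches the floor of its mean with probability at least $1/2$. With that probability, at least $N/2$ items have $d_i\le D^{-2}$, and each has weight at least $1/8$. So with probability at least $1/4$, the ratio of norms is $\Omega(N^{-1/2})=\Omega(p/\sqrt n)$.

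**(c)** Take $q$ as in (a) and $D=\lceil\sqrt{2n}\,\rceil$, so that $P<n$ for large $n$. Define
$$\varphi(x)=\frac{e^{x/P}-1}{e^{1/P}-1},\qquad\text{and expand}\qquad w(\varphi(x))=\sum_{j=0}^Pa_je^{jx/P}.$$
By Cauchy's estimates, the coefficients of $w$ are at most $2\cdot8^P$ in modulus. Hence $\sum_j|a_j|\le2(P+1)(16P)^P=:1/\lambda'$.

Give the first $P+1$ items the positional vectors $(j/P,\lambda'a_j)$ for $0\le j\le P$, and give the others $(0,0)$. The first head attends over the items. Its logit is $d_i$ times the key's first positional coordinate, and we read off the average of the second. Item $i$ receives
$$\lambda'\,w(\varphi(d_i))/Z(d_i),$$
where the sum of exponentials $Z$ is increasing and lies in $[n,en]$. A gated layer multiplies this by $\mathrm{onehot}(\kappa_i)$, and a uniform head averages the results. No weight depends on $n$ or $\varepsilon$.

The function $\varphi$ maps $[0,1]$ onto itself, and $\varphi(x)/x$ is increasing and at least $1/2$. Put $h=D^{-2}m/\varphi(m)\le1/n$. Then the vote of item $i$ is at most $4\big(\frac{h+m}{h+d_i}\big)^q$ times that of the top item. By Lemma B.1, with probability at least $1-\varepsilon$ the correct logit leads by at least
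$$\frac{\lambda'(1+D^2)^{-q}}{4en^2}=2^{-O_\varepsilon(\sqrt n\log n)}.\qquad∎$$

*Proof of Theorem 3.2.* We use the positive homogeneity of ReLU to work at scale $1/n$, as Chiang & Cholak (2022) do for parity.

Take $q\ge1+32/\varepsilon$ and $T=2/\varepsilon$. Fix a continuous, compactly supported function $g$ on $[0,\infty)$ with finitely many linear pieces, such that
$$0\le g(x)\le2(1+x)^{-q}\ \text{ for all }x,\qquad g(x)\ge\tfrac12(1+x)^{-q}\ \text{ for }x\le T.$$
Write it as a finite sum $g(x)=\sum_ja_j\,\mathrm{ReLU}(t_j-x)$ with $t_j>0$.

The first head averages the indicator of the query over all tokens, so every item learns $\tau=1/(n+1)$. A ReLU layer then computes, for each class $c$,
$$\sum_ja_j\,\mathrm{ReLU}\big(t_j\tau-d_i-t_j\mathbb 1[\kappa_i\ne c]\big)=\tau\,g(d_i/\tau)\,\mathbb 1[\kappa_i=c].$$
The second head averages these values over the items.

Since $\mathbb Em=\tau$, we have $m\le T\tau$ with probability at least $1-\varepsilon/2$. Combine this with Lemma B.1 at $h=\tau$. With probability at least $1-\varepsilon$, the correct logit leads by at least $\tau(1+T)^{-q}/(4n)=\Omega_\varepsilon(n^{-2})$. ∎
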